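# A short proof of consistency for an algorithm solving Lasso, elastic-net and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of De Vito, Umanità and Villa (2011) that a projected gradient iteration on an $\ell^1$-ball almost surely recovers the coefficients of a sparse regression function. The proof compares the iterates directly with their limit, and uses neither regularized minimizers nor exponential inequalities.

*Keywords:* Learning theory, Regularization, Projected gradient, Consistent estimator

*MSC:* 65J20, 62G08, 68T05

## 1. Introduction

This note concerns the consistency theorem of De Vito et al. (2011) for the algorithm of Umanità and Villa (2010). Given $n$ noisy observations of a regression function $f^*$ and a countable dictionary $(\varphi_s)_s$, the algorithm performs $m_n$ projected gradient steps for the problem

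$$
\min_{\|\beta\|_1\le R}\ \frac1n\sum_{i=1}^n\Big\|\sum_s\beta_s\varphi_s(X_i)-Y_i\Big\|^2+\lambda_n\sum_s\beta_s^2 .
$$

The dictionary may be linearly dependent, so $f^*$ can have many coefficient vectors. The theorem says that the output converges almost surely to the one of least $\ell^2$-norm in the $\ell^1$-ball. Depending on $R$, this is a Lasso (Tibshirani (1996)), elastic-net (Zou and Hastie (2005)) or Tikhonov representation of $f^*$.

The original proof passes through the minimizer of the regularized expected risk. Its distance from the target is handled by a convergence theorem for Tikhonov regularization, and its distance from the output by a perturbation argument and a Bernstein inequality in Hilbert spaces. The closest results we know, those of De Mol et al. (2009) and Combettes et al. (2018) for penalized estimators, follow the same plan.

We use no intermediate point. Expanding the squared distance between an iterate and the target gives a scalar recursion, and the theorem follows from it. The argument needs only a finite variance of the noise, and it gives an explicit stopping rule.

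The ingredients have precedents. Recursions for the distance from the least-norm solution are standard for the iteration of Halpern (1967) (see Wittmann (1992)) and for gradient methods with vanishing regularization (see Solodov (2007)). Our expansion of one step is close to Lemma 3.2 of Colao and Foglia (2026), which concerns an unconstrained Halpern scheme. The function $\eta$ of Section 4 is a distance function of the kind used by Geissler and Hofmann (2009), and Flemming (2017) proves by weak compactness that functions of this kind tend to zero. The dyadic argument in the Appendix is classical. Our contribution is to combine these ideas into a direct proof of the theorem.

Section 2 fixes the setting. Section 3 states the theorem and compares the two proofs. Section 4 contains the proof, except for one probabilistic estimate, which is proved in Appendix A.

## 2. The model

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of any Hilbert space, and $\|\cdot\|_1$ for the $\ell^1$-norm.

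Let $(X_i,Y_i)_{i\ge1}$ be independent copies of a random pair $(X,Y)$ in $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a complete separable metric space and $\mathcal Y$ is a real separable Hilbert space. We suppose that

$$
Y=f^*(X)+W,\qquad \mathbf E[W\mid X]=0,\qquad \mathbf E\|W\|^2<\infty. \tag{1}
$$

The dictionary consists of measurable maps $\varphi_s:\mathcal X\to\mathcal Y$, indexed by a countable set $\Gamma$, such that for some $\kappa>0$

$$
\sum_{s\in\Gamma}\|\varphi_s(x)\|^2\le\kappa\qquad\text{for all }x\in\mathcal X. \tag{2}
$$

For $\beta\in\ell^2(\Gamma)$ the series $f_\beta(x):=\sum_s\beta_s\varphi_s(x)$ converges absolutely, and $\|f_\beta(x)\|\le\sqrt\kappa\,\|\beta\|$. Hence

$$
Q(\beta):=\mathbf E\|f_\beta(X)\|^2
$$

is the square of a continuous seminorm. We assume that $f^*=f_{\beta^*}$ for some $\beta^*\in\ell^1(\Gamma)$, and define the following subsets of $\ell^2(\Gamma)$:

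$$
\mathcal C:=\{\beta: f_\beta(X)=f^*(X)\text{ a.s.}\},\qquad B_R:=\{\beta:\|\beta\|_1\le R\}.
$$

Both are convex and closed, the second by Fatou's lemma. Moreover $\|\beta\|\le R$ on $B_R$.

We use two textbook facts about a nonempty closed convex subset $K$ of a Hilbert space (Brezis (2011), Chapters 3 and 5).

**(H1)** The projection onto $K$ is nonexpansive, and the projection $p$ of a point $v$ satisfies $\langle v-p,z-p\rangle\le0$ for all $z\in K$.

**(H2)** If $K$ is bounded, every lower semicontinuous convex function $K\to\mathbb R$ attains its minimum.

Let $R_\infty:=\min_{\mathcal C}\|\beta\|_1$. The minimum is attained, by (H2) on $\mathcal C\cap B_{\|\beta^*\|_1}$. For $R\ge R_\infty$ the target is

$$
\beta_R^\dagger:=\operatorname*{argmin}_{\beta\in\mathcal C\cap B_R}\|\beta\|,
$$

that is, the projection of $0$ onto $\mathcal C\cap B_R$.

Let $P_R$ be the projection onto $B_R$. Given $\lambda_n>0$ and step sizes $\gamma_n^{(m)}$, the algorithm is

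$$
\beta_n^0=0,\qquad \beta_n^{m+1}=P_R\big[\beta_n^m-\gamma_n^{(m)}\big(g_n(\beta_n^m)+\lambda_n\beta_n^m\big)\big], \tag{3}
$$

where $g_n(\beta)\in\ell^2(\Gamma)$ has coordinates

$$
g_n(\beta)_s:=\frac1n\sum_{i=1}^n\langle f_\beta(X_i)-Y_i,\varphi_s(X_i)\rangle .
$$

This is iteration (8) of De Vito et al. (2011). A map into an $\ell^2$ space with countable index set is measurable when its coordinates are, so the iterates and the vectors used in the Appendix are random variables.

## 3. Consistency for coefficients and prediction

**Theorem 1.** *Let $R\ge R_\infty$. Suppose that $\lambda_n\in(0,1]$, $\lambda_n\to0$ and $\sqrt n\,\lambda_n/\log n\to\infty$, and that*

$$
0<\underline\gamma\le\gamma_n^{(m)}\le\overline\gamma<\frac2{1+\kappa}\qquad\text{for all }n,m. \tag{4}
$$

*Then, for every sequence of positive integers $(m_n)_n$ with $m_n\lambda_n\to\infty$, and in particular for $m_n=\lceil\sqrt n\,\rceil$,*

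$$
\lim_{n\to\infty}\|\beta_n^{m_n}-\beta_R^\dagger\|=0\qquad\text{almost surely.}
$$

**Remark 1.** This contains Theorem 1 of De Vito et al. (2011), which asserts the conclusion for some sequence $m_n\to\infty$ under the noise condition

$$
\mathbf E\big[e^{\|W\|/L}-\|W\|/L-1\mid X\big]\le\frac{\sigma^2}{2L^2}.
$$

Indeed, $e^u-u-1\ge u^2/2$ for $u\ge0$, so their condition implies $\mathbf E\|W\|^2\le\sigma^2$.

As in their paper, consistency for prediction is an immediate consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, almost surely $f_{\beta_n^{m_n}}\to f^*$ in $L^2$ of the law of $X$.*

*Proof.* Since $\beta_R^\dagger\in\mathcal C$, the squared distance is $Q(\beta_n^{m_n}-\beta_R^\dagger)\le\kappa\|\beta_n^{m_n}-\beta_R^\dagger\|^2$. □

### 3.1. Comparison with the original proof

Each of the three parts of the original argument is replaced by something more elementary.

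1. De Vito et al. (2011) introduce the regularized minimizers $\beta_{\lambda,R}$, quote their fixed point equation, and quote their convergence to $\beta_R^\dagger$ from Dontchev and Zolezzi (1993). These minimizers do not appear here. We only need that $Q(\cdot-\beta_R^\dagger)$ is bounded away from zero on a bounded closed convex set that misses $\mathcal C$ (Lemma 1).

2. They bound the norms of the iteration operators through their spectra, sum the propagated perturbations, and choose $m_n$ by a diagonal procedure. We expand one square and apply the Cauchy–Schwarz inequality (Proposition 1).

3. They estimate moments of every order and apply the exponential inequality of Pinelis (1994). We compute a variance and apply Doob's inequality for real submartingales (Lemma 2).

Beyond basic integration theory, the only results used without proof are (H1), (H2), Doob's inequality and the Borel–Cantelli lemma.

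## 4. Proof of Theorem 1

From now on we write $b:=\beta_R^\dagger$. For $d\in\ell^2(\Gamma)$ define $Td$ by $(Td)_s:=\mathbf E\langle f_d(X),\varphi_s(X)\rangle$. Dominated convergence and the Cauchy–Schwarz inequality give, respectively,

$$
\langle Td,d\rangle=Q(d),\qquad \|Td\|^2\le Q(d)\sum_s\mathbf E\|\varphi_s(X)\|^2\le\kappa\,Q(d). \tag{5}
$$

The error will be controlled by a deterministic quantity and a random one:

$$
\eta(t):=\sup_{\beta\in B_R}\Big\{\langle b,b-\beta\rangle-\frac{Q(\beta-b)}t\Big\}\quad(t>0),
\qquad
\delta_n:=\sup_{\beta\in B_R}\|g_n(\beta)-T(\beta-b)\|. \tag{6}
$$

Both are finite because $B_R$ is bounded, and the choice $\beta=b$ shows that $\eta\ge0$.

**Lemma 1.** *We have $\eta(t)\to0$ as $t\downarrow0$.*

*Proof.* Fix $\epsilon>0$ and let $K:=\{\beta\in B_R:\langle b,b-\beta\rangle\ge\epsilon\}$, a bounded closed convex set. By (H1), $\langle b,b-\beta\rangle\le0$ on $\mathcal C\cap B_R$, so $K$ does not meet $\mathcal C$. Thus $Q(\beta-b)>0$ on $K$, and by (H2) there is $\mu>0$ with $Q(\beta-b)\ge\mu$ on $K$. (If $K$ is empty, take any $\mu>0$.) The expression in braces in (6) is less than $\epsilon$ on $B_R\setminus K$ and at most $2R^2-\mu/t$ on $K$. Hence $\eta(t)\le\epsilon$ for small $t$. □

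The next bound holds for every realization of the sample.

**Proposition 1.** *Assume (4), and set $c:=1-\overline\gamma(1+\kappa)/2>0$ and*

$$
\varepsilon_n:=\eta\Big(\frac{\lambda_n}c\Big)+2R\,\frac{\delta_n}{\lambda_n}+\lambda_n\Big(R+\frac{\delta_n}{\lambda_n}\Big)^2 .
$$

*If $\lambda_n\le1/4$, then for all $m\ge0$*

$$
\|\beta_n^m-b\|^2\le R^2e^{-2\underline\gamma\lambda_nm}+\varepsilon_n. \tag{7}
$$

*Proof.* Fix $m$ and abbreviate $\lambda=\lambda_n$, $\gamma=\gamma_n^{(m)}$, $\beta=\beta_n^m$ and $d=\beta-b$. Define $h$ by

$$
g_n(\beta)+\lambda\beta=Td+h .
$$

By (5) and the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$
\|Td+h\|^2\le\big(\sqrt{\kappa Q(d)}+\|h\|\big)^2\le(1+\kappa)\big(Q(d)+\|h\|^2\big).
$$

The map $P_R$ is nonexpansive and fixes $b$, and $\gamma(1+\kappa)\le2(1-c)$. Therefore

$$
\begin{aligned}
\|\beta_n^{m+1}-b\|^2&\le\|d-\gamma(Td+h)\|^2\\
&\le\|d\|^2-2\gamma\big(Q(d)+\langle h,d\rangle\big)+2\gamma(1-c)\big(Q(d)+\|h\|^2\big)\\
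&\le\|d\|^2-2\gamma\big(c\,Q(d)+\langle h,d\rangle-\|h\|^2\big).
\end{aligned} \tag{8}
$$

Since $\beta\in B_R$, we have $\|h-\lambda\beta\|\le\delta_n$, $\|h\|\le\lambda R+\delta_n$ and $\|d\|\le2R$. Using $\beta=d+b$, we obtain

$$
\begin{aligned}
c\,Q(d)+\langle h,d\rangle-\|h\|^2
&\ge\lambda\|d\|^2+\big[c\,Q(d)+\lambda\langle b,d\rangle\big]-2R\delta_n-(\lambda R+\delta_n)^2\\
&\ge\lambda\big(\|d\|^2-\varepsilon_n\big),
\end{aligned} \tag{9}
$$

because the term in square brackets is at least $-\lambda\,\eta(\lambda/c)$ by (6).

With $a_m:=\|\beta_n^m-b\|^2$, inequalities (8) and (9) give

$$
a_{m+1}-\varepsilon_n\le\big(1-2\gamma_n^{(m)}\lambda\big)(a_m-\varepsilon_n).
$$

As $\overline\gamma<2$ and $\lambda\le1/4$, each factor $1-2\gamma_n^{(m)}\lambda$ lies in $[0,e^{-2\underline\gamma\lambda}]$. Since $a_0-\varepsilon_n\le R^2$, induction on $m$ yields (7). □

*Proof of Theorem 1.* By Corollary 2 in the Appendix, almost surely $\delta_n=O(\log n/\sqrt n)$, and so $\delta_n/\lambda_n\to0$. Together with $\lambda_n\to0$ and Lemma 1, this gives $\varepsilon_n\to0$ almost surely. For large $n$ we may apply (7) with $m=m_n$, and the exponential term tends to zero because $m_n\lambda_n\to\infty$. □

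## Appendix A. Auxiliary results

It remains to estimate $\delta_n$. Doob's inequality states that a nonnegative real submartingale $(M_n)_n$ satisfies $\mathbb P(\max_{n\le N}M_n\ge a)\le\mathbf E[M_N]/a$ for all $a>0$ (Williams (1991), Section 14.6).

**Lemma 2.** *Let $(Z_i)_i$ be i.i.d. random variables in a real separable Hilbert space, with mean zero and $v:=\mathbf E\|Z_1\|^2<\infty$. Then $S_n:=Z_1+\dots+Z_n$ satisfies $\|S_n\|=O(\sqrt n\log n)$ almost surely.*

*Proof.* Expanding the square gives $\mathbf E[\|S_{n+1}\|^2\mid Z_1,\dots,Z_n]=\|S_n\|^2+v$. Thus $\|S_n\|^2$ is a submartingale with mean $nv$, and

$$
\mathbb P\Big(\max_{n\le2^k}\|S_n\|^2\ge k^22^k\Big)\le\frac v{k^2}\qquad(k\ge1).
$$

By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. Taking $k=\lceil\log_2n\rceil$, we get $\|S_n\|^2\le2n(1+\log_2n)^2$ for all large $n$. □

**Corollary 2.** *Almost surely, $\delta_n=O(\log n/\sqrt n)$.*

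*Proof.* Let $W_i:=Y_i-f^*(X_i)$ and consider the i.i.d. sequences

$$
G_i:=\big(\langle\varphi_s(X_i),\varphi_t(X_i)\rangle\big)_{s,t}\in\ell^2(\Gamma\times\Gamma),
\qquad
V_i:=\big(\langle W_i,\varphi_s(X_i)\rangle\big)_s\in\ell^2(\Gamma).
$$

By (2), $\|G_i\|\le\kappa$ and $\|V_i\|^2\le\kappa\|W_i\|^2$. By (1), $V_i$ has finite second moment and mean zero.

A matrix $A\in\ell^2(\Gamma\times\Gamma)$ acts on $\ell^2(\Gamma)$ with $\|Ad\|\le\|A\|\,\|d\|$. We have $(G_id)_s=\langle f_d(X_i),\varphi_s(X_i)\rangle$, and hence $\mathbf E[G_i]\,d=Td$.

Since $b\in\mathcal C$, almost surely $Y_i=f_b(X_i)+W_i$ for all $i$. On this event, $g_n(\beta)=\frac1n\sum_{i=1}^n\big(G_i(\beta-b)-V_i\big)$ for all $n$ and $\beta$, so that

$$
\delta_n\le\frac{2R}n\Big\|\sum_{i=1}^n\big(G_i-\mathbf E[G_i]\big)\Big\|+\frac1n\Big\|\sum_{i=1}^nV_i\Big\|.
$$

Lemma 2 applies to both sums. □

## References

Brezis, H., 2011. Functional Analysis, Sobolev Spaces and Partial Differential Equations. Springer, New York.

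Colao, V., Foglia, K. R., 2026. On the convergence of HalpernSGD. arXiv:2601.18906.

Combettes, P. L., Salzo, S., Villa, S., 2018. Consistent learning by composite proximal thresholding. Math. Program. 167, 99–127.

De Mol, C., De Vito, E., Rosasco, L., 2009. Elastic-net regularization in learning theory. J. Complexity 25 (2), 201–230.

De Vito, E., Umanità, V., Villa, S., 2011. A consistent algorithm to solve Lasso, elastic-net and Tikhonov regularization. J. Complexity 27 (2), 188–200.

Dontchev, A. L., Zolezzi, T., 1993. Well-Posed Optimization Problems. Lecture Notes in Mathematics 1543. Springer.

Flemming, J., 2017. There always is a variational source condition for nonlinear problems in Banach spaces. arXiv:1709.05809.

Geissler, J., Hofmann, B., 2009. A new approach to source conditions in regularization with general residual term. arXiv:0906.3438.

Halpern, B., 1967. Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. 73, 957–961.

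Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22 (4), 1679–1706.

Solodov, M., 2007. An explicit descent method for bilevel convex optimization. J. Convex Anal. 14 (2), 227–237.

Tibshirani, R., 1996. Regression shrinkage and selection via the lasso. J. Roy. Statist. Soc. Ser. B 58, 267–288.

Umanità, V., Villa, S., 2010. Elastic-net regularization: iterative algorithms and asymptotic behavior of solutions. Numer. Funct. Anal. Optim. 31, 1406–1432.

Williams, D., 1991. Probability with Martingales. Cambridge University Press.

Wittmann, R., 1992. Approximation of fixed points of nonexpansive mappings. Arch. Math. 58, 486–491.

Zou, H., Hastie, T., 2005. Regularization and variable selection via the elastic net. J. Roy. Statist. Soc. Ser. B 67, 301–320.
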